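# The Location of Hyperplane Distance Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

A median is expected to lie among the data it summarizes. The hyperplane distance depth (HDD) median of Durocher and Mashghdoust minimizes the total distance to the hyperplanes spanned by a finite set $P\subset\mathbb R^d$. We show that it can leave the convex hull of $P$, contrary to what was claimed, and we determine how far it can go. The HDD medians of subsets of a planar convex body $K$ form a dense subset of the union of the filled Bernoulli lemniscates with foci in $K$. For $d\ge3$, a set of $d+3$ points in the unit ball can have its median near any prescribed point of $\mathbb R^d$. More generally, if hyperplanes are replaced by $k$-flats, the supremum of the norm of a median of points in the unit ball is $1$ for $k=0$, is $\sqrt2$ for $k=1$, and is infinite for $k\ge2$, in every dimension. The proof uses a sharp inequality between pairwise sums and differences of vectors. We also find the exact breakdown point of the HDD median. Its large-sample limit exceeds $0.44$ for spherically symmetric data.

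## 1 Introduction

A depth measure ranks the points of $\mathbb R^d$ by how central they are relative to a data set, and its most central points serve as medians. Two properties are commonly sought in a median. The first is *location*: it should lie in or near the convex hull of the data. The second is *robustness*: a few outliers should not be able to move it arbitrarily far.

In 2024, Durocher and Mashghdoust [5] introduced hyperplane distance depth, the total distance from a query point to the hyperplanes spanned by the data. They also proposed *line distance depth*, which uses the spanned lines and agrees with HDD in the plane. Their Theorem 4 states that an HDD median lies in the convex hull. Its proof takes the negative gradient of a convex function to point at the minimizer, which need not happen, and the statement fails for seven points in the plane. This raises a question that, to our knowledge, has not been considered: *how far from the data can an HDD median lie?*

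We prove the following.

- In the plane, we determine the closure of the set of possible medians (Theorem 4). The distance from a median to the convex hull is at most a quarter of the diameter, and this is sharp.
- In every dimension, if the data lie in a ball of radius $R$, then each median for line distance depth is within $\sqrt2R$ of the center. This is also sharp (Theorem 7).
- For flats of dimension at least two, and so for HDD when $d\ge3$, there is no bound (Theorem 8).
- Nevertheless, it takes many outliers to carry away the median of a well-spread set. We give the exact number for every set in general position (Theorem 9).

## 2 Related Work

We recall three medians whose location and robustness have been studied. Robustness is measured by the *breakdown point* $m/(n+m)$, where $m$ is the least number of points whose addition to $n$ given points can move the median arbitrarily far [4].

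**Definition 1 (Tukey Median [12]).** A *Tukey median* of $P$ is a point $q$ that maximizes the least value of $|P\cap H|$ over closed half-spaces $H\ni q$.

A Tukey median lies in the convex hull, since this least value is zero outside it. Its breakdown point can reach $1/3$ under symmetry [3].

**Definition 2 (Fermat–Weber Median).** A *Fermat–Weber median* of $P$ is a minimizer of $\sum_{p\in P}|q-p|$.

This median also lies in the convex hull, since projecting an outside point onto the hull reduces every term. Its breakdown point tends to $1/2$ [6]. The Fermat–Weber median of the pairwise midpoints is the spatial Hodges–Lehmann estimator [2], and we need to bound its cost.

For independent, identically distributed, integrable random vectors, Buja, Logan, Reeds and Shepp [1] proved that $\mathbb E|X-Y|\le\mathbb E|X+Y-c|$ for every $c$. In the other direction, Naor and Oleszkiewicz [7] study the inequality $\inf_z\mathbb E(|X-z|+|Y-z|)\le C\,\mathbb E|X-Y|$ for independent vectors. Its best constant in Hilbert space is $2$, which gives $\inf_c\mathbb E|X+Y-c|\le2\,\mathbb E|X-Y|$. For identically distributed vectors, Theorem 5 lowers this last constant to its optimal value $\sqrt2$.

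**Definition 3 (Oja Median [9]).** An *Oja median* of $P$ is a point $q$ that minimizes the total volume of the simplices formed by $q$ and $d$ points of $P$.

This is a weighted version of the HDD median, in which each hyperplane is weighted by the $(d-1)$-volume of the simplex that spans it. In the plane its breakdown point is $2/(n+2)$ [8]. Theorem 7 of [5] shows that two points can also carry away the HDD median, using an example in which all other points are collinear. We will see that this behavior depends on the collinearity.

## 3 Results

We first fix notation, and then treat the plane, lines in any dimension, larger flats, and outliers, in that order.

### 3.1 Definitions

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and data sets $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ are in *general position*: $n\ge d+1$, and every $d+1$ points are affinely independent.

**Definition 4 (Flat Distance Depth).** For $0\le k\le d-1$, let
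$$D^k_P(q)=\sum_F\operatorname{dist}(q,F),$$
where $F$ ranges over the $\binom n{k+1}$ flats spanned by $k+1$ points of $P$. A *$k$-flat median* is any minimizer of $D_P^k$.

The cases $k=0$, $1$ and $d-1$ give the Fermat–Weber median, the *line median* and the HDD median.

For a unit vector $u$, let $|u|_F$ be the length of the component of $u$ orthogonal to $F$. For all $z$ and all $t\ge0$,
$$t|u|_F-\operatorname{dist}(z,F)\ \le\ \operatorname{dist}(z+tu,F)\ \le\ t|u|_F+\operatorname{dist}(z,F).\tag{1}$$
Define
$$w_k(P)=\min_{|u|=1}\sum_F|u|_F .$$
No direction is parallel to every $k$-face of a $d$-simplex, so $w_k(P)>0$. Hence the convex function $D_P^k$ tends to infinity with $|q|$, and medians exist.

**Definition 5 (Lemniscate Hull).** The filled Bernoulli lemniscate with foci $p,p'\in\mathbb R^2$ is
$$L(p,p')=\{q:\ 4\,|q-p|\,|q-p'|\le|p-p'|^2\}.$$
The *lemniscate hull* of a compact convex set $K$ is $L(K)=\bigcup_{p,p'\in K}L(p,p')$.

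The set $L(K)$ is compact and contains $K$.

Our constructions use two elementary facts. First, the distance to the flat spanned by affinely independent points depends continuously on those points, uniformly on bounded sets. Second, if a convex function is smaller at the center of a ball than everywhere on its boundary, then all its minimizers lie in the ball.

### 3.2 Properties in the Plane

**Lemma 1.** *Suppose that the origin is a line median of $P\subset\mathbb R^d$, and let $\ell_{ij}$ be the line $p_ip_j$. There are vectors $\nu_{ij}\perp\ell_{ij}$ with $|\nu_{ij}|\le1$ and $\sum_{i<j}\nu_{ij}=0$ such that, whenever $0\notin\ell_{ij}$, the vector $\nu_{ij}$ is the unit vector pointing from $0$ to the nearest point of $\ell_{ij}$.*

**Proof.** The conditions on $\nu_{ij}$ say that $-\nu_{ij}$ is a subgradient of $\operatorname{dist}(\cdot,\ell_{ij})$ at $0$. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials [10, Theorem 23.8], and it contains $0$ at a minimizer. ∎

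**Theorem 2.** *Every HDD median of $P\subset\mathbb R^2$ lies in $L(\operatorname{conv}P)$. If $n\le6$, it lies in $\operatorname{conv}P$.*

**Proof.** Let $K=\operatorname{conv}P$. Suppose that the origin is a median, that $0\notin K$, and that either $0\notin L(K)$ or $n\le6$. We will find a direction in which the sum in Lemma 1 has a nonzero component.

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $p_i=|p_i|e(\theta_i)$, with $\theta_1\le\dots\le\theta_n$ and $0<\theta_n-\theta_1<\pi$. For $i<j$, let $u_{ij}$ be $\nu_{ij}$ rotated counterclockwise by $\pi/2$, so that $\sum_{i<j}u_{ij}=0$. If $\theta_i<\theta_j$, then $u_{ij}=(p_j-p_i)/|p_j-p_i|$. If $\theta_i=\theta_j$, then $u_{ij}$ is a multiple of $e(\theta_i)$.

*Choosing the direction.* For $\alpha\in[\theta_1,\theta_n]$, let $\hat\theta_i$ be the point of $[\alpha-\pi/2,\alpha+\pi/2]$ nearest to $\theta_i$. Put $e_i=e(\hat\theta_i)$ and
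$$z_{ij}=\frac{\langle u_{ij},e_i+e_j\rangle}{1+\langle e_i,e_j\rangle},\qquad Z=\sum_{i<j}z_{ij}.$$
The denominators are positive, so $Z$ is continuous in $\alpha$. By the intermediate value theorem, we can fix $\alpha$ so that
$$Z=0,\qquad\text{or}\qquad Z>0\text{ and }\alpha=\theta_1,\qquad\text{or}\qquad Z<0\text{ and }\alpha=\theta_n.\tag{2}$$
Let $v=e(\alpha+\pi/2)$ and $s_i=\langle v,e_i\rangle=\sin(\hat\theta_i-\alpha)$. The $s_i$ are nondecreasing, $s_1\le0\le s_n$, and $s_1<s_n$.

*The contribution of one pair.* For $i<j$ we define numbers $x_{ij},y_{ij}$ such that
$$\langle v,u_{ij}\rangle=y_{ij}s_j-x_{ij}s_i,\qquad y_{ij}-x_{ij}=z_{ij}\in[-1,1].\tag{3}$$

Suppose first that $s_i<s_j$. Then $\theta_i\le\hat\theta_i<\hat\theta_j\le\theta_j$, so the segment $p_ip_j$ meets the rays through $e_i$ and $e_j$ in points $p,p'\in K$. Hence $u_{ij}=y_{ij}e_j-x_{ij}e_i$, where
$$x_{ij}=\frac{|p|}{|p-p'|}>0,\qquad y_{ij}=\frac{|p'|}{|p-p'|}>0.$$
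This gives (3). Moreover, $x_{ij}+y_{ij}>1$ because $0\notin K$, and $x_{ij}y_{ij}>1/4$ if $0\notin L(K)$.

Suppose next that $s_i=s_j$. Then $e_i=e_j$ and $z_{ij}=\langle u_{ij},e_i\rangle$. If $|s_i|=1$, then $v=s_ie_i$. If $|s_i|<1$, then $\theta_i=\theta_j=\hat\theta_i$ and $u_{ij}=z_{ij}e_i$. In both cases (3) holds with $x_{ij}=0$ and $y_{ij}=z_{ij}$.

*Summing over cuts.* For $t\in(s_1,s_n)$ different from every $s_i$, let $A=\{i:s_i<t\}$ and $B=\{i:s_i>t\}$, of sizes $a,b\ge1$. Let $X$ and $Y$ be the sums of $x_{ij}$ and of $y_{ij}$ over $A\times B$, and put
$$U(t)=Y+\sum_{i<j,\ i,j\in B}z_{ij},\qquad V(t)=X-\sum_{i<j,\ i,j\in A}z_{ij}.$$
Then $U-V=Z$, $U\ge Y-\binom b2$, and $V\ge X-\binom a2$. Substituting the layer-cake formula $s=\int_0^\infty\mathbf 1[s>t]\,dt-\int_{-\infty}^0\mathbf 1[s<t]\,dt$ into (3) gives
$$0=\sum_{i<j}\langle v,u_{ij}\rangle=\int_0^{s_n}U(t)\,dt+\int_{s_1}^0V(t)\,dt.\tag{4}$$

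We claim that $\max(U,V)>0$ for every such $t$. If $0\notin L(K)$, the Cauchy–Schwarz inequality gives
$$XY\ge\Big(\sum_{A\times B}\sqrt{x_{ij}y_{ij}}\Big)^2>\frac{a^2b^2}4>\binom a2\binom b2,$$
so $X>\binom a2$ or $Y>\binom b2$. Now suppose instead that $n\le6$. The claim is immediate if $a=1$ or $b=1$. Otherwise $(a-b)^2\le4\le a+b$, and so
$$U+V>ab-\binom a2-\binom b2=\frac{a+b-(a-b)^2}2\ge0.$$

Finally, apply (2). If $Z=0$, then $U=V>0$. If $Z>0$, then $U>0$ and $s_1=0$. If $Z<0$, then $V>0$ and $s_n=0$. In each case the right side of (4) is positive, a contradiction. ∎

Two clusters are enough to fill out a lemniscate. We state the construction in any dimension.

**Theorem 3.** *Let $p,p',q\in\mathbb R^d$ be non-collinear, and let $a,b\ge2$ be integers with $a+b\ge d+1$ and*
$$|q-p|<\frac{a-1}{2b}\,|p-p'|,\qquad|q-p'|<\frac{b-1}{2a}\,|p-p'|.\tag{5}$$
*For every $\varepsilon>0$ there is a set $P$, consisting of $a$ points within $\varepsilon$ of $p$ and $b$ points within $\varepsilon$ of $p'$, whose line medians all lie within $\varepsilon$ of $q$. Such integers $a,b$ exist whenever $4|q-p|\,|q-p'|<|p-p'|^2$.*

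**Proof.** Place $a$ distinct points on the line $qp$ near $p$, and $b$ distinct points on the line $qp'$ near $p'$. As the clusters shrink, the sum of the distances to the lines through pairs of points converges, uniformly on bounded sets, to
$$f(z)=\binom a2\operatorname{dist}(z,qp)+\binom b2\operatorname{dist}(z,qp')+ab\operatorname{dist}(z,pp').$$
The minimizers of $f$ lie in the plane of $p,p',q$, since projecting any other point onto this plane decreases $f$. Let $T$ be the area of the triangle $pp'q$. For $z=\lambda_1p+\lambda_2p'+\lambda_3q$ with $\sum\lambda_i=1$,
$$\frac{f(z)}{2T}=\frac{\binom b2}{|q-p'|}|\lambda_1|+\frac{\binom a2}{|q-p|}|\lambda_2|+\frac{ab}{|p-p'|}|\lambda_3|.$$
By (5), the last coefficient is strictly the smallest, so $q$ is the only minimizer of $f$. Take small clusters and perturb them slightly into general position. Then $D_P^1$ is smaller at $q$ than everywhere on the sphere of radius $\varepsilon$ about $q$, as required.

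For the last assertion, choose a rational $t$ with $2|q-p|/|p-p'|<t<|p-p'|/(2|q-p'|)$, and take $a,b$ large with $a/b=t$. ∎

For example, (5) holds for $p=(0,0)$, $p'=(100,0)$, $q=(99,9)$, $a=5$ and $b=2$. So seven points arbitrarily close to the horizontal axis can have all their HDD medians near $(99,9)$. By Theorem 2, no smaller planar set has a median outside its convex hull.

**Theorem 4.** *Let $K\subset\mathbb R^2$ be compact and convex, with nonempty interior. The closure of the set of HDD medians of sets $P\subset K$ is $L(K)$. Every HDD median of a planar set $P$ is within $\operatorname{diam}(P)/4$ of $\operatorname{conv}P$, and the constant $1/4$ is best possible.*

**Proof.** Theorem 2 gives one inclusion. For the other, let $q\in L(p,p')$ with $p,p'\in K$. We may assume $p\ne p'$, since otherwise $q=p$ and any other $p'\in K$ will do. The complex polynomial $(z-p)(z-p')$ is an open map, so an arbitrarily small move of $q$ makes the inequality defining $L(p,p')$ strict. Further small moves put $p,p'$ in the interior of $K$ and make the three points non-collinear. Theorem 3 then applies.

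For the distance bound, let $q\in L(p,p')$ with distinct $p,p'\in\operatorname{conv}P$, and let $h$ be the distance from $q$ to the segment $pp'$. We have
$$h\,|p-p'|\le|q-p|\,|q-p'|\le|p-p'|^2/4.$$
Indeed, if the nearest point is interior to the segment, then $h|p-p'|$ is twice the area of $pp'q$. If it is an endpoint, say $p'$, then $h=|q-p'|$ and $|p-p'|\le|q-p|$. Equality holds throughout for $p,p'=(\pm1,0)$ and $q=(\sqrt3/2,1/2)$, and Theorem 3 approximates this configuration. ∎

### 3.3 Properties in Higher Dimensions

The proof of Theorem 2 depends on the angular order of the points around the median. In higher dimensions we use the following inequality instead.

**Theorem 5.** *For any vectors $s_1,\dots,s_n$ in a Euclidean space, not necessarily distinct,*
$$\min_c\sum_{i,j=1}^n|s_i+s_j-c|\ \le\ \sqrt2\sum_{i,j=1}^n|s_i-s_j|.$$
*The constant $\sqrt2$ is best possible, even in $\mathbb R$.*

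**Proof.** Let $\mathbb E$ denote the average over independent uniform indices $i,j$, and let $c$ be a minimizer. As in Lemma 1, there are vectors $\sigma_{ij}$ with
$$|\sigma_{ij}|\le1,\qquad\mathbb E\,\sigma_{ij}=0,\qquad\langle\sigma_{ij},s_i+s_j-c\rangle=|s_i+s_j-c|.$$
By averaging we may assume $\sigma_{ij}=\sigma_{ji}$. Put $\phi_i=\frac1n\sum_j\sigma_{ij}$, so that $\mathbb E\,\phi_i=0$. We will construct an antisymmetric array with the same row averages and with entries of norm at most $\sqrt2$.

For $\lambda>\max_i|\phi_i|$, let $h_i=\sqrt{\lambda^2-|\phi_i|^2}$. As $\lambda$ increases, $\mathbb E(1/h_i)$ decreases continuously from $\infty$ to $0$. Choose $\lambda$ so that $\mathbb E(1/h_i)=\sqrt2$, and put
$$W=\mathbb E\,h_i,\qquad Q=\mathbb E\big(|\phi_i|^2/h_i\big).$$
Then $W+Q=\sqrt2\lambda^2$.

Let $g_{ij}=(h_j\phi_i+h_i\phi_j)/W$, which is a weighted form of the Hoeffding projection of $\sigma$ (see [11, Chapter 5]). Using the symmetry of $\sigma$ and $\mathbb E\,\phi_i=0$, we find
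$$\mathbb E\frac{\langle\sigma_{ij},g_{ij}\rangle}{h_ih_j}=\frac{2Q}W,\qquad\mathbb E\frac{|g_{ij}|^2}{h_ih_j}=\frac{2WQ+2|\mathbb E\,\phi_i|^2}{W^2}=\frac{2Q}W.$$
Therefore
$$0\le\mathbb E\frac{|\sigma_{ij}-g_{ij}|^2}{h_ih_j}=\mathbb E\frac{|\sigma_{ij}|^2}{h_ih_j}-\frac{2Q}W\le2-\frac{2Q}W.$$
Thus $Q\le W$, and so $W\ge\lambda^2/\sqrt2$.

Now let $\tau_{ij}=(h_j\phi_i-h_i\phi_j)/W$. This array is antisymmetric and has row averages $\phi_i$. By Cauchy–Schwarz, $h_j|\phi_i|+h_i|\phi_j|\le\lambda^2$, so $|\tau_{ij}|\le\sqrt2$. Hence
$$\mathbb E|s_i+s_j-c|=2\,\mathbb E\langle\phi_i,s_i\rangle=\mathbb E\langle\tau_{ij},s_i-s_j\rangle\le\sqrt2\,\mathbb E|s_i-s_j|.$$

For sharpness, let a fraction $r\in(1/\sqrt2,1)$ of the $s_i$ equal $0$ and the rest equal $1$. More than half of the sums $s_i+s_j$ vanish, so $c=0$ is optimal. The two averages are $2(1-r)$ and $2r(1-r)$, and their ratio tends to $\sqrt2$ as $r\to1/\sqrt2$. ∎

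By approximating with finitely supported distributions, we get $\inf_c\mathbb E|X+Y-c|\le\sqrt2\,\mathbb E|X-Y|$ for independent, identically distributed, integrable random vectors in a separable Hilbert space.

We also need a consequence of the classical circle of Apollonius.

**Lemma 6.** *If $p,p'$ lie in a ball with center $o$ and radius $R$, and $|q-o|=\rho R$ with $\rho>1$, then $|q-p|+|q-p'|\ge\rho|p-p'|$.*

**Proof.** Assume $o=0$ and $R=1$, and put $q^*=q/\rho^2$. Then $|p-q|^2-\rho^2|p-q^*|^2=(\rho^2-1)(1-|p|^2)\ge0$, and likewise for $p'$. Hence $|q-p|+|q-p'|\ge\rho(|p-q^*|+|p'-q^*|)\ge\rho|p-p'|$. ∎

**Theorem 7.** *If $P\subset\mathbb R^d$ lies in a ball with center $o$ and radius $R$, then every line median of $P$ is within $\sqrt2R$ of $o$. The constant $\sqrt2$ is best possible for every $d\ge2$.*

**Proof.** For sharpness, take $o=0$, $R=1$ and a unit vector $u$. The points $p=u$, $p'=-u$ and $q=tu$ satisfy $4|q-p|\,|q-p'|<|p-p'|^2$ for $0<t<\sqrt2$. Perturb them so that they are non-collinear and $p,p'$ are interior to the ball, and apply Theorem 3.

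For the bound, suppose that the origin is a line median and that $|o|>\sqrt2R$. Let $\Gamma$ be the closed convex cone of vectors making an angle of at most $\pi/4$ with $o$. The vectors $e_i=p_i/|p_i|$ lie in the interior of $\Gamma$.

*Choosing the direction.* Let $v$ be a unit vector minimizing $\sum_{i<j}\angle(v,e_i+e_j)$. Then $v\in\Gamma$, since otherwise reflecting $v$ in a hyperplane through $0$ that separates it from $\Gamma$ would decrease every angle. In particular, $\langle v,e_i\rangle>0$ for all $i$. Let $s_i$ be the orthogonal projection of $e_i$ onto $v^\perp$.

For $c\in v^\perp$, the functions $t\mapsto\angle(v+tc,e_i+e_j)$ and $t\mapsto|s_i+s_j-tc|$ have the same right derivative at $0$. It equals $-\langle c,s_i+s_j\rangle/|s_i+s_j|$ if $s_i+s_j\ne0$, and $|c|$ otherwise. So $c=0$ minimizes the convex function $\sum_{i<j}|s_i+s_j-c|$ on $v^\perp$. Applying Theorem 5 in $v^\perp$ and dropping the terms with $i=j$ gives
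$$\sum_{i<j}|s_i+s_j|\le\sqrt2\sum_{i<j}|s_i-s_j|.\tag{6}$$

We will show that the vectors of Lemma 1 satisfy
$$2\langle\nu_{ij},v\rangle\ge\sqrt2\,|s_i-s_j|-|s_i+s_j|,\tag{7}$$
with strict inequality if $e_i\ne e_j$. The $e_i$ are not all equal, so (6) and (7) then contradict $\sum\nu_{ij}=0$.

*The contribution of one pair.* If $e_i=e_j$, then $\nu_{ij}\perp e_i$. Hence $\langle\nu_{ij},v\rangle\ge-\sin\angle(v,e_i)=-|s_i|$, which is (7).

Otherwise, write $e_i=f\cos\delta-g\sin\delta$ and $e_j=f\cos\delta+g\sin\delta$, with $f,g$ orthonormal and $0<\delta<\pi/4$. Put $T=\tan\delta$ and $S=\sqrt{1-T^2}$. The vector $\nu=\nu_{ij}$ is a unit vector in the span of $f$ and $g$, and
$$\langle\nu,p_i\rangle=\langle\nu,p_j\rangle=\operatorname{dist}(0,\ell_{ij})=\frac{|p_i|\,|p_j|\sin2\delta}{|p_i-p_j|}.$$
By Lemma 6,
$$\langle\nu,f\rangle=\frac{\langle\nu,e_i+e_j\rangle}{2\cos\delta}=\frac{|p_i|+|p_j|}{|p_i-p_j|}\sin\delta>\sqrt2\,T\cos\delta,$$
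and consequently $|\langle\nu,g\rangle|<S\cos\delta$.

Let $A=\langle v,f\rangle>0$, $B=|\langle v,g\rangle|$ and $C=\sqrt{1-A^2-B^2}$. Then
$$\frac{\langle\nu,v\rangle}{\cos\delta}>\sqrt2\,TA-SB,\qquad\frac{|s_i-s_j|}{2\cos\delta}=T\sqrt{A^2+C^2},\qquad\frac{|s_i+s_j|}{2\cos\delta}=\sqrt{B^2+C^2}.$$
It therefore suffices to prove that
$$G:=\sqrt2\,T\big(\sqrt{A^2+C^2}-A\big)+SB\ \le\ \sqrt{B^2+C^2}.\tag{8}$$

*Case 1: $C\le A$.* Here $\sqrt{A^2+C^2}-A\le C/2$, so $G\le TC+SB\le\sqrt{B^2+C^2}$.

*Case 2: $T^2\le1/2$.* Since $\langle v,e_i\rangle$ and $\langle v,e_j\rangle$ are positive, $A\ge TB$. The function $x\mapsto\sqrt{x^2+C^2}-x$ is nonincreasing, so
$$G\le\sqrt2\,T\sqrt{T^2B^2+C^2}+\Big(1-\frac{\sqrt2\,T^2}S\Big)SB.$$
Now (8) follows from Cauchy–Schwarz, because $(T^2B^2+C^2)+S^2B^2=B^2+C^2$ and
$$2T^2+\Big(1-\frac{\sqrt2\,T^2}S\Big)^2=1+\frac{2T^2(1-\sqrt2\,S)}{S^2}\le1.$$

*Case 3: $C>A$ and $T^2>1/2$.* Let $\beta=\angle(v,f)$ and $\mu=\angle(f,o)$. Then $\cos\beta=A<\sqrt{B^2+C^2}=\sin\beta$. Together with $v\in\Gamma$, this gives $0<\beta-\pi/4\le\mu$. Since $e_i,e_j\in\Gamma$, we also have $\cos\delta\cos\mu=\langle e_i+e_j,o\rangle/(2|o|)\ge1/\sqrt2$. Therefore
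$$A+\sqrt{B^2+C^2}=\sqrt2\cos(\beta-\pi/4)\ge\sqrt2\cos\mu\ge\frac1{\cos\delta}=\sqrt{1+T^2}.$$
On the other hand, Cauchy–Schwarz gives $G+\sqrt2\,TA\le\sqrt{2T^2+S^2}=\sqrt{1+T^2}$. As $\sqrt2\,T>1$, inequality (8) follows. ∎

When $k\ge2$, every flat spanned by points of two clusters contains two points of the same cluster. Such flats can all be steered through a prescribed point.

**Theorem 8.** *Let $2\le k\le d-1$ and $n\ge\max(k+4,d+1)$. For every nonempty open set $O\subset\mathbb R^d$, every $q\in\mathbb R^d$ and every $\varepsilon>0$, there is a set of $n$ points in $O$ whose $k$-flat medians all lie within $\varepsilon$ of $q$. In particular, this holds for HDD medians whenever $d\ge3$ and $n\ge d+3$.*

**Proof.** Assume $q=0$. Choose linearly independent vectors $a,b,x_1,\dots,x_{k-2}\in O$ and a vector $v$ outside their span. Let $X=\{x_1,\dots,x_{k-2}\}$. Take the points of $X$, three distinct nonzero points $a_1,a_2,a_3\in O\cap\mathbb Ra$, and $n-k-1\ge3$ distinct nonzero points $b_1,b_2,\ldots\in O\cap\mathbb Rb$. Then move $a_3$ and $b_3$ by $\eta v$, for a small $\eta>0$.

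Consider the $k+1$ subsets
$$\{a_1,a_2,a_3\}\cup X,\qquad\{b_1,b_2,b_3\}\cup X,\qquad\{a_1,a_2,b_1\}\cup X,$$
$$\{a_1,a_2,a_3,b_1\}\cup(X\setminus\{x_j\})\quad(1\le j\le k-2).$$
Each has $k+1$ points. Their affine hulls are the linear subspaces spanned by $k$ of the vectors $a,b,v,x_1,\dots,x_{k-2}$. These subspaces do not depend on $\eta$, and their intersection is $\{0\}$. So on the sphere $|z|=\varepsilon$, the sum of the distances to them is at least some $\gamma>0$ independent of $\eta$.

Any $k+1$ of the points include at least three outside $X$, and hence two of the $a_i$ or two of the $b_i$. The distance from $0$ to the line through these two points tends to $0$ with $\eta$. Choose $\eta$ small, and then perturb the points slightly into general position within $O$. The resulting set $P$ satisfies $D_P^k(0)<\gamma/2<D_P^k(z)$ whenever $|z|=\varepsilon$. ∎

### 3.4 Robustness

In Theorem 8 an adversary places all the points. We now fix $P$ and let the adversary add a set $Q$, keeping $P\cup Q$ in general position. A flat that contains even one point of $P$ cannot leave the data, so only the flats spanned entirely by $Q$ can pull the median to infinity. The first half of the proof adapts the usual argument for the Fermat–Weber median [6].

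**Theorem 9.** *Let $1\le k\le d-1$. If $\binom m{k+1}<w_k(P)$, then the $k$-flat medians of $P\cup Q$ stay in a fixed bounded set as $Q$ ranges over sets of $m$ points. If $\binom m{k+1}\ge w_k(P)$, then $Q$ can be chosen so that all these medians lie outside any given ball.*

**Proof.** Write $w=w_k(P)$, $M=\binom m{k+1}$ and $N=\binom{n+m}{k+1}$, and omit the superscript $k$.

Suppose that $M<w$. Let $P$ lie in the ball of radius $R$ about $0$, let $u$ be a unit vector, and let $t\ge0$. The difference $\operatorname{dist}(tu,F)-\operatorname{dist}(0,F)$ is at least

- $t|u|_F-2R$ if $F$ is spanned by points of $P$, by (1);
- $-t$ if $F$ is spanned by points of $Q$;
- $-R$ otherwise, since $F$ then contains a point of $P$.

Thus $D_{P\cup Q}(tu)-D_{P\cup Q}(0)\ge(w-M)t-2RN$, and every median has norm at most $2RN/(w-M)$.

Now suppose that $M\ge w$, and let $B$ be the closed ball of radius $r$ about $0$. Let $u$ attain the minimum defining $w$. Let $H$ be the hyperplane $\langle u,x\rangle=r+1$, and let $y$ minimize $D_P$ on $H$. By (1),
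$$D_P(y)\le D_P(z)+w\operatorname{dist}(z,H)\qquad(z\in B).\tag{9}$$

Choose $d$ points of $P$ that form a $d$-simplex with $y$. The flats spanned by $y$ and $k$ of these points have intersection $\{y\}$. So on $B$, the sum of the distances to them is at least some $\gamma>0$.

Choose $Q\subset H$ so that it contains $y$, lies in the open ball of radius $\gamma/(4N)$ about $y$, and has every $k+1$ points affinely independent. The $M$ flats spanned by $Q$, counted with multiplicity, lie in $H$. Perturb $Q$ slightly so that $P\cup Q$ is in general position. Then for all $z\in B$, by (9),
$$D_{P\cup Q}(z)\ge D_P(z)+M\operatorname{dist}(z,H)+\gamma/2\ge D_P(y)+\gamma/2.$$
Every flat containing a point of $Q$ passes within $\gamma/(4N)$ of $y$, so $D_{P\cup Q}(y)\le D_P(y)+\gamma/4$. Hence $B$ contains no median. ∎

So the breakdown point of the HDD median is exactly $m/(n+m)$, where $m$ is the least integer with $\binom md\ge w_{d-1}(P)$. For a planar set whose spanned lines are all nearly parallel, $w_1(P)\le1$ and two outliers suffice, in agreement with [5]. Spherically symmetric samples behave very differently.

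Let $c_d=\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{d+1}2)\big)$, the mean of $|u_1|$ over the unit sphere in $\mathbb R^d$.

**Theorem 10.** *For $n$ independent points drawn from a spherically symmetric density on $\mathbb R^d$, the breakdown point of the HDD median converges almost surely to*
$$\beta_d=\frac1{1+c_d^{-1/d}}.$$
*No sequence of data sets with $n\to\infty$ has a larger limit. Moreover, $\beta_d\ge\beta_3=1/(1+2^{1/3})>0.44$ for all $d\ge2$, and $\beta_d\to1/2$ as $d\to\infty$.*

**Proof.** For a hyperplane $F$ with unit normal $\nu_F$, we have $|u|_F=|\langle u,\nu_F\rangle|$. Averaging over $u$ gives $w_{d-1}(P)\le c_d\binom nd$ for every $P$.

For the sample, each $\nu_F$ is uniformly distributed up to sign. The strong law for U-statistics [11, Section 5.4] says that the average of a bounded symmetric function over all $d$-subsets of the sample converges almost surely to its expectation. So $\binom nd^{-1}\sum_F|u|_F\to c_d$ almost surely for all $u$ in a countable dense set. These functions of $u$ are $1$-Lipschitz, so the convergence is uniform, and $w_{d-1}(P)/\binom nd\to c_d$.

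By Theorem 9, the critical $m$ satisfies $m/n\to c_d^{1/d}$ for the sample, and $\limsup m/n\le c_d^{1/d}$ for any sequence of data sets. This proves the first two assertions.

Finally, $c_2=2/\pi>2^{-2/3}$, $c_3=1/2$, and $c_{d+2}/c_d=d/(d+1)>2^{-2/3}$ for $d\ge2$. Hence $c_d\ge2^{-d/3}$, which gives $\beta_d\ge\beta_3$. Since $u_1^2\le|u_1|\le1$, we have $1/d\le c_d\le1$, and so $c_d^{1/d}\to1$. ∎

## 4 Algorithms

The planar approximation algorithm of [5, Theorem 13] repeatedly quarters a square of side $\operatorname{diam}(P)$ containing $P$. It relies on the convex hull claim to know that this square contains a median. Theorem 4 supplies a valid starting square, and the same search then works in the same time bound.

**Theorem 11.** *Given $P\subset\mathbb R^2$ of diameter $\Delta$ and an integer $m\ge1$, a point within $3\sqrt2\,\Delta/2^{m+2}$ of an HDD median can be found in $O(mn^2\log n)$ time on a real RAM with square roots.*

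**Proof.** Enclose $P$ in an axis-parallel square of side $\Delta$, and extend it by $\Delta/4$ on each side. By Theorem 4, the new square contains every median.

Let $\ell$ be the vertical line bisecting the current square. On $\ell$, the function $D=D_P^1$ is convex and piecewise linear with $O(n^2)$ breakpoints, so sorting them yields a minimizer $x$. For each sign, the derivative of $D$ at $x$ in direction $(\pm1,t)$ is a function of $t$ of the same kind. So in $O(n^2\log n)$ time we can test whether it takes a negative value.

If it does not for either sign, then $x$ is a median and we stop. Otherwise some $x'$ on a known side of $\ell$ has $D(x')<D(x)$. By convexity, the segment from $x'$ to any median avoids $\ell$, so all medians lie on that side. Treat the horizontal bisector in the same way. After $m$ rounds the square has side $3\Delta/2^{m+1}$, and we return its center. ∎

## 5 Discussion and Possible Directions for Future Research

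Theorem 4 describes the possible medians for every planar convex body. For line medians with $d\ge3$, we have proved the sharp bound only for balls. Theorem 3 shows that the solids obtained by rotating lemniscates about their axes can be reached in every dimension. We do not know whether every line median lies in such a solid with foci in the convex hull.

For $d\ge3$, Theorem 8 uses $d+3$ points. The HDD medians of $d+1$ points lie in their convex hull, as barycentric coordinates show. It remains open whether the medians of $d+2$ points in the unit ball are bounded. In the plane, one can also ask for the best constant in Theorem 4 for each fixed $n\ge7$.

Finally, Theorem 9 concerns added points. If outliers replace data points, the adversary can also choose the deleted points so as to reduce $w_k$. It would be interesting to determine the limiting breakdown point in that model.
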